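# Multimodal self-oscillations and the limits of sign-symmetry in discrete-time relay feedback systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many peaks a self-oscillation of a discrete-time relay feedback system needs in order to have a nonzero mean. Let the impulse response be summable and nonincreasing after a delay of $d\ge1$ samples. Let the relay output change sign $2k$ times per period, vanishing at most at single samples between opposite signs. For any dead zone, we prove that the numbers of its positive and negative values differ by at most $(d-1)\max\{k-2,0\}$. Conversely, for every $d\ge2$ and $k\ge3$, some plant in this class has a locally stable self-oscillation for which the two numbers differ. Sign-symmetry, previously known for $k=1$, is therefore guaranteed exactly when $d=1$ or $k\le2$. If the impulse response is also convex after the delay and its first two nonzero samples carry at least half of its sum, then every self-oscillation with nonvanishing relay output is half-wave symmetric, for all $k$ and $d$. Neither of these two extra conditions on the impulse response can be dropped.

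## 1 Introduction

A symmetric relay in feedback with a linear plant is usually expected to oscillate with zero mean. Relay autotuning and the classical locus methods [1] start from such a waveform. In a sampled loop, however, several stable self-oscillations can coexist [2], and some contain many pulses per period [3]. If positive and negative relay outputs do not balance, the plant output acquires an offset although the loop has no bias.

In continuous time, asymmetric orbits of symmetric relay systems are known [4]. Symmetry can be recovered from additional structure, as in smooth monotone cyclic feedback systems with odd nonlinearities [5]. In discrete time, Tong, Grussler and Chong [6, 7] studied plants whose impulse response decreases after a delay. They proved that unimodal self-oscillations with isolated relay zeros are *sign-symmetric*: the relay output is positive and negative equally often. Their tool, preservation of periodic unimodality [8], concerns signals with one peak, and they name higher variation as a direction for further work. Their later paper [9] treats arbitrary periodic solutions, but gives sector and amplitude bounds. To our knowledge, it has not been determined how far sign-symmetry extends for this class of plants.

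The purpose of this work is to find its exact range. For a delay $d$ and $k$ peaks per period, again with isolated relay zeros, we bound the imbalance by $(d-1)\max\{k-2,0\}$. We construct a stable asymmetric oscillation whenever this bound is positive. Thus two peaks never break the symmetry, while three peaks and two samples of delay can. The effect need not vanish under fine sampling, since a ratio of $34:33$ occurs for arbitrarily long periods.

We then identify plants for which the number of peaks is irrelevant. Suppose that the impulse response is convex and the relay output never vanishes. We show that if the times the plant needs to follow the individual relay switchings differ by at most one sample, then they are all equal. This yields half-wave symmetry under an explicit condition that does not involve the delay.

Some ingredients have a history. The odd integer attached to an oscillation in Lemma 1 is an analogue of the zero count for relay delay equations [10]. For a rectangular impulse response, the loop gain is a majority rule, whose recurrent sequences were studied by Moran [11]. The convex case uses Pólya's decomposition of convex kernels into triangles, a shift inequality of Zames–Falb type [12], and the integrality argument behind hypermetric inequalities [13]. All proofs are self-contained.

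Section 2 fixes notation and Section 3 states the problem. Section 4 describes self-oscillations through running sums. Section 5 contains the main results and examples, and Section 6 concludes. Proofs are given in the Appendix.

## 2 Preliminaries

### 2.1 Notations

For integers $a\le b$, let $(a:b)=\{a,\dots,b\}$. We write $r_+=\max\{r,0\}$, $\mathbb 1_A$ for the indicator function of $A$, and $\delta=\mathbb 1_{\{0\}}$. The relay with dead zone $\chi_0\ge0$ is
$$\operatorname{rel}_{\chi_0}=\mathbb 1_{(\chi_0,\infty)}-\mathbb 1_{(-\infty,-\chi_0)}.$$

For a $P$-periodic sequence $x$, the vector $x^P$ lists one period. Its *cyclic variation* $S_c^-(x^P)$ is the number of cyclic sign changes after deleting zeros. The number $S_c^+(x^P)$ is the largest cyclic variation obtainable by assigning signs to the zeros. A sequence with minimal period $P$ is *half-wave symmetric* if $P$ is even and $x(t+P/2)=-x(t)$ for all $t$.

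### 2.2 Linear Time-Invariant Systems

We consider $G(z)=z^{-d}G_0(z)$, where $G_0$ is causal with impulse response $g_0\in\ell_1$. Its response to a bounded input $x$ is
$$(g_0*x)(t)=\sum_{i\ge0}g_0(i)x(t-i).$$
Monotonicity and convexity of $g_0$ always refer to $\mathbb Z_{\ge0}$.

## 3 Problem Statement

The closed loop is
$$x=\operatorname{rel}_{\chi_0}(u),\qquad y=g_0*x,\qquad u(t)=-y(t-d),\qquad t\in\mathbb Z. \tag{1}$$
A *self-oscillation* is a nonconstant periodic solution. It is *zero-free* if $x$ never vanishes.

**Assumption 1.** The delay satisfies $d\ge1$, and $g_0\in\ell_1$ is nonincreasing with $g_0(0)>0$.

**Definition 1.** A $P$-periodic self-oscillation is *$k$-modal* if $S_c^-(x^P)=S_c^+(x^P)=2k\ge2$.

Equality of the two variations says that each zero of $x$ lies directly between a $+1$ and a $-1$. Every zero-free self-oscillation under Assumption 1 is $k$-modal for some $k$. The case $k=1$ is the class studied in [7].

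We study the *imbalance*
$$\beta=\sum_{t=1}^P x(t).$$
Sign-symmetry means $\beta=0$, and the mean of $y$ is $G(1)\beta/P$. Our question is: *for which pairs $(d,k)$ does Assumption 1 force $\beta=0$?*

## 4 Self-oscillations via running sums

The relay output of a $k$-modal self-oscillation consists of pulses of alternating sign. Number them so that pulse $n$ has sign $\sigma_n=(-1)^{n-1}$. If its last sample is $j$, define the *switching time* $t_n=j$ when $x(j+1)\ne0$, and $t_n=j+\frac12$ otherwise.

Pulse $n$ then occupies $(\lceil t_{n-1}\rceil+1:\lfloor t_n\rfloor)$. We call the real interval $[t_{n-1},t_n]$ *run $n$*. Its length is $L_n=t_n-t_{n-1}\ge1$, and $t_{n+2k}=t_n+P$.

Let $\Sigma:\mathbb R\to\mathbb R$ be continuous, with $\Sigma(0)=0$ and slope $\sigma_n$ on run $n$. Then $\Sigma(j)-\Sigma(j-1)=x(j)$ for integers $j$, and $\Sigma(t+P)=\Sigma(t)+\beta$. By summation by parts, $y$ is the restriction to $\mathbb Z$ of
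$$Y(t)=\sum_{N\ge1}p_N\big(\Sigma(t)-\Sigma(t-N)\big),\qquad p_N=g_0(N-1)-g_0(N)\ge0. \tag{2}$$
Since $\Sigma$ is 1-Lipschitz, $\sigma_nY$ is nondecreasing on run $n$. As a consequence, the loop sends each pulse to exactly one later pulse.

**Lemma 1.** *Under Assumption 1, a $k$-modal self-oscillation $u$ has exactly $k$ peaks per period. Moreover, there is an odd $m\ge1$ such that $b_n=t_{n+m}-d$ satisfies*
$$\lceil b_{n-1}\rceil<t_n<\lfloor b_n\rfloor+1\qquad\text{for all }n. \tag{3}$$

Suppose now that $\beta>0$, so that $\Sigma$ drifts upwards. Write $Z_n=\Sigma(t_n)$ and
$$A_n=\max_{j\le n,\ j\text{ odd}}Z_j,\qquad B_n=\max_{j\le n,\ j\text{ even}}Z_j,\qquad \Gamma_n=A_n-B_n\ge1 .$$
These are the highest local maximum of $\Sigma$ so far, its highest local minimum so far, and the gap between them. Whenever one of these heights is attained, the gap constrains the length of a later run.

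**Lemma 2.** *In the setting of Lemma 1, let $\beta>0$.*

1. *If $n$ is odd and $Z_n=A_n$, then $L_n\ge\Gamma_n$ and $L_{n+m}\ge\lfloor\Gamma_n\rfloor$.*
2. *If $n$ is even and $Z_n=B_n$, then $L_n\le\Gamma_n$ and $L_{n+m}\le\lceil\Gamma_n\rceil$.*

## 5 Main Results

We first bound the imbalance, then show that the bound vanishes in exactly the right cases, and finally turn to convex impulse responses.

### 5.1 A bound on the imbalance

**Theorem 1.** *Let Assumption 1 hold and $\chi_0\ge0$. Every $k$-modal self-oscillation of (1) satisfies*
$$|\beta|\le(d-1)(k-2)_+. \tag{4}$$
*In particular, it is sign-symmetric if $k\le2$ or $d=1$.*

**Remark 1.** Monotonicity cannot be replaced by nonnegativity. Take $d=1$, $\chi_0=0$ and $g_0=(1,2,4,3,2,3,1,3,0,\dots)$. Then
$$u^9=[-7,-5,-11,1,-1,1,1,1,1]^\top$$
solves (1), with $k=2$ and $\beta=1$.

### 5.2 Self-oscillations without sign-symmetry

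**Theorem 2.** *For all $d\ge2$, $k\ge3$ and $\chi_0\ge0$, there is a stable rational $G_0$ with strictly decreasing impulse response such that (1) has a zero-free, locally exponentially stable, $k$-modal self-oscillation with $\beta=1$.*

Theorems 1 and 2 answer the question of Section 3 for every $(d,k)$. They also show that (4) is attained at $(d,k)=(2,3)$. The next example shows that its linear growth in $d$ cannot be improved.

**Example 1.** For any integer $M\ge1$, let
$$\chi_0=0,\qquad d=6M+1,\qquad g_0=\delta+2\cdot\mathbb 1_{(0:25M-1)}+\mathbb 1_{(0:34M-1)}.$$
Then (1) has a zero-free trimodal self-oscillation with run lengths $M\cdot(14,13,10,7,10,13)$. It has $34M$ positive and $33M$ negative samples, so $\beta=(d-1)/6$.

### 5.3 Convex impulse responses

For a zero-free self-oscillation, define the *lags*
$$\lambda_n=b_n-t_n\in(0:L_{n+1}-1).$$
The lag $\lambda_n$ is the number of samples after switching $n$ during which $y$ retains its old sign.

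**Theorem 3.** *Let Assumption 1 hold with $g_0$ convex. If the lags of a zero-free self-oscillation satisfy $\max_n\lambda_n-\min_n\lambda_n\le1$, then they have a common value $\lambda$, and*
$$u(t+d+\lambda)=-u(t)\qquad\text{for all }t.$$
*In particular, $u$ is half-wave symmetric.*

The hypothesis on the lags can be guaranteed from the plant and the dead zone alone.

**Corollary 1.** *Let Assumption 1 hold with $g_0$ convex, and suppose that*
$$\chi_0\ge\min\Big\{g_0(2),\ \sum_{i\ge2}g_0(i)-g_0(0)-g_0(1)\Big\}. \tag{5}$$
*Then every zero-free self-oscillation satisfies $u(\cdot+d)=-u$ or $u(\cdot+d+1)=-u$.*

Condition (5) holds for every dead zone if $g_0(0)+g_0(1)\ge G(1)/2$. This covers every parallel interconnection $\sum_i c_iz/(z-a_i)$ with $c_i>0$ and $0<a_i\le1/\sqrt2$.

The following examples show that neither convexity nor (5) can be omitted. In both, $\chi_0=0$.

**Example 2.** The nonconvex response $g_0=(4,3,1,1,1,1,1,1,0,\dots)$ satisfies (5). For $d=17$, there is a zero-free self-oscillation with run lengths
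$$(4,3,1,3,4,1,2,4,2,1).$$
Its lags lie in $\{0,1\}$, and $\beta=1$.

**Example 3.** Let $(\ell_1,\dots,\ell_7)=(3,2,-2,-3,1,3,1)$ and $\ell_{n+7}=-\ell_n$. For every sufficiently large integer $L$, some convex $g_0$ satisfying Assumption 1 with $d=5L-1$ admits a zero-free self-oscillation with run lengths $L_n=L+\ell_n$. Its lags lie in $\{0,1,2\}$, and $\beta=2$ over the period $14L$. Hence the bound 1 in Theorem 3 cannot be raised to 2.

The examples are verified in Appendix G. They persist when $\epsilon2^{-t}$ is added to $g_0(t)$ for small $\epsilon>0$, so they also occur in the strictly decreasing class of [7].

## 6 Conclusion

For nonincreasing impulse responses and isolated relay zeros, sign-symmetry is guaranteed precisely when the oscillation has at most two peaks or the delay is one sample. Convexity together with (5) gives half-wave symmetry for zero-free oscillations with any number of peaks, whereas convexity alone does not. We have not determined the optimal bound in (4) for general $d$ and $k$. It also remains open whether all zero-free self-oscillations are half-wave symmetric for parallel first-order lags with arbitrary poles in $(0,1)$.

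## Appendix

Throughout, let $v(j)=\operatorname{rel}_{\chi_0}(y(j))=-x(j+d)$. The definition of the relay gives
$$v(i)+v(j)<0\ \Longrightarrow\ y(i)+y(j)<0. \tag{6}$$

### A Proof of Lemma 1

The function $Y$ has $2k$ monotone pieces per period, so $u$ has at most $k$ peaks. It has at least $k$, because it changes sign at least $2k$ times.

Let $J_l$ be the set of samples of pulse $l$, shifted by $-d$. Then $-\sigma_lY>\chi_0$ on $J_l$. Choose a point $j_l\in J_l$ and a run containing it, periodically in $l$. Exactly one endpoint $t_{\nu(l)}$ of that run satisfies $\sigma_{\nu(l)}=-\sigma_l$. By monotonicity on runs, $-\sigma_lY>0$ on the segment between $j_l$ and $t_{\nu(l)}$.

The segments for $l$ and $l+1$ are disjoint, since $Y$ has opposite signs on them. Hence $\nu(l)<\nu(l+1)$. Together with $\nu(l+2k)=\nu(l)+2k$, this gives $\nu(l)=l-m$ for an odd integer $m$. Changing the choices in one residue class modulo $2k$ leaves $\nu$ unchanged in the others, so $m$ does not depend on the choices. Therefore
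$$J_{n+m}=(\lceil b_{n-1}\rceil+1:\lfloor b_n\rfloor)\subset[t_{n-1},t_{n+1}].$$

On $[t_{n-1},t_{n+1}]$, the function $\sigma_nY$ is nondecreasing up to $t_n$ and nonincreasing afterwards. It exceeds $\chi_0$ on $J_{n+m}$, but not at the two adjacent integers. This proves (3). Finally, (3) gives $t_{n+m}>t_n+d-1\ge t_n$, so $m\ge1$. ∎

For later use, note that $v=\sigma_n$ on $J_{n+m}$, and $v(\lceil b_n\rceil)=0$ if $b_n\notin\mathbb Z$. Also, (3) implies $\lfloor t_{n+m}\rfloor-\lfloor t_n\rfloor\ge d$. Summing over a period yields
$$mP\ge2kd. \tag{7}$$

### B Proof of Lemma 2

For an integer $\tau\ge1$, put $E_\tau(t)=\Sigma(t)+\Sigma(t-\tau)$. Call $t$ a *record time* of $E_\tau$ if $E_\tau(t)\ge E_\tau(s)$ for all $s\le t$. At a record time, (2) gives $Y(t)+Y(t-\tau)\ge0$. By (6),
$$v(t)+v(t-\tau)\ge0\qquad\text{at every integer record time of }E_\tau. \tag{8}$$

Record times can be located using the inequality
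$$E_\tau(t)\le\max\{2A_n-\tau,\ 2B_n+\tau\}\qquad\text{for }t\le\min\{t_{n+1},\,t_n+\tau\}. \tag{9}$$
To prove it, suppose first that $[t-\tau,t]$ contains some $t_j$ with $j\le n$ even. The Lipschitz bound then gives $E_\tau(t)\le2Z_j+\tau$. Otherwise $[t-\tau,t]\subset[t_{j-1},t_{j+1}]$ for an odd $j\le n$. There $\Sigma(s)=Z_j-|s-t_j|$, so $E_\tau(t)\le2Z_j-\tau$.

The assertions about $L_n$ follow from $L_n=|Z_n-Z_{n-1}|$. For the others, write $a=b_{n-1}$ and $b=b_n$, so that $L_{n+m}=b-a\in\frac12\mathbb Z$.

*Part 1.* Let $\tau=\lfloor\Gamma_n\rfloor\le L_n$, and suppose that $b-a<\tau$. Put $t=\lfloor b\rfloor+1$. By (3),
$$t_{n-1}<t-\tau\le\lceil a\rceil<t_n<t.$$
Since $E_\tau(t_n)=2A_n-\tau\ge2B_n+\tau$, inequality (9) shows that $t_n$ is a record time. For $s\in[t_n,t]$, the term $\Sigma(s-\tau)$ has slope $+1$, so $E_\tau$ is nondecreasing there. Thus $t$ is a record time too.

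On the other hand, $v(t)\le0$, and monotonicity on run $n$ gives $v(t-\tau)\le v(\lceil a\rceil)\le0$. If $b\in\mathbb Z$, then $v(t)=-1$. Otherwise $t-\tau=b+\frac12-\tau\le a$, and so $v(t-\tau)\le v(\lfloor a\rfloor)=-1$. Both cases contradict (8).

*Part 2.* Let $\tau=\lceil\Gamma_n\rceil\ge L_n$, and suppose that $b-a>\tau$. Put $t=\lfloor a\rfloor+1+\tau$ and $s_0=t_{n-1}+\tau$. By (3),
$$t_n\le s_0<t\le\lceil b\rceil<t_{n+1}.$$
Since $E_\tau(s_0)=2B_n+\tau\ge2A_n-\tau$, inequality (9) shows that $s_0$ is a record time. On $[s_0,t]$, the term $\Sigma(s)$ has slope $+1$, so $t$ is a record time too.

Both $t-\tau$ and $t$ belong to $(\lfloor a\rfloor+1:\lceil b\rceil)$, where $v\le0$. If $a\in\mathbb Z$, then $v(t-\tau)=-1$. Otherwise $\lceil a\rceil<t=a+\frac12+\tau\le b$, and $v(t)=-1$. Again (8) is contradicted. ∎

### C Proof of Theorem 1

Replacing $u$ by $-u$ if necessary, assume $\beta\ge1$. Define the *advance* $\alpha_n$ as $A_n-A_{n-1}$ for odd $n$ and $B_n-B_{n-1}$ for even $n$. The advances are $2k$-periodic and belong to $\frac12\mathbb Z_{\ge0}$. Over a period, those of each parity sum to $\beta$.

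**Step 1: consecutive advances.** Suppose that $m\equiv\pm1\pmod{2k}$ and $\alpha_n,\alpha_{n+1}>0$. Write $\alpha=\alpha_{n+1}$ and $\Gamma=\Gamma_{n+1}$. Then $L_{n+1}=\Gamma$ and $\Gamma_n=\Gamma+\sigma_n\alpha$. Lemma 2 applies at both $n$ and $n+1$, and gives:

| | $m\equiv1$ | $m\equiv-1$ |
|---|---|---|
| $n$ odd | $\Gamma\ge\lfloor\Gamma+\alpha\rfloor$ | $\Gamma+\alpha\le L_n\le\lceil\Gamma\rceil$ |
| $n$ even | $\Gamma\le\lceil\Gamma-\alpha\rceil$ | $\Gamma-\alpha\ge L_n\ge\lfloor\Gamma\rfloor$ |

In every case $\alpha_{n+1}=\frac12$. Moreover, $\Gamma_{n+1}\in\mathbb Z$ if $m\equiv1$, and $\Gamma_{n+1}\notin\mathbb Z$ if $m\equiv-1$.

**Step 2: the case $k\le2$.** By doubling the period if necessary, take $k=2$. Since $m$ is odd, $m\equiv\pm1\pmod4$. Every odd residue modulo 4 is adjacent to every even one, so $\alpha_n,\alpha_{n+1}>0$ for some $n$.

Step 1 gives $\alpha_{n+1}=\frac12$, and hence $\alpha_{n-1}=\beta-\frac12>0$. Applying Step 1 also to the indices $n-1,n$ shows that $\Gamma_{n+1}-\Gamma_n$ is an integer. But its absolute value is $\alpha_{n+1}=\frac12$. This contradiction settles $k\le2$.

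**Step 3: advances at integer times.** For odd $n$, let $\bar\alpha_n=\lfloor A_n\rfloor-\lfloor A_{n-1}\rfloor$. These numbers also sum to $\beta$ over a period. We claim that
$$\bar\alpha_n\le\lfloor t_n\rfloor-\lfloor b_{n-1}\rfloor=d-\big(\lfloor t_{n+m-1}\rfloor-\lfloor t_n\rfloor\big), \tag{10}$$
with strict inequality if $\bar\alpha_n>0$.

The right side is nonnegative by (3). If $\bar\alpha_n>0$, then at each $j\in(\lfloor t_n\rfloor-\bar\alpha_n:\lfloor t_n\rfloor)$ the value $\Sigma(j)$ is at least as large as at every earlier integer. Thus $y(j)\ge0$ by (2). Since $y(\lfloor b_{n-1}\rfloor)<0$, the claim follows.

In particular $\bar\alpha_n\le d-1$, which settles $d=1$. From now on, let $d\ge2$ and $k\ge3$. If $m\ge3$, summing (10) and using (7) gives
$$\beta<kd-\frac{m-1}{2}P\le\frac{kd}{m}\le\frac{kd}{3}=(d-1)(k-2)+1-\frac{(k-3)(2d-3)}3 .$$
As $\beta$ is an integer, (4) follows.

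**Step 4: the case $m=1$.** We first show that $\alpha_n\le d-1$ for odd $n$. Since $\bar\alpha_n\le d-1$, the only alternative is $\alpha_n=d-\frac12$ with $Z_n=A_n\notin\mathbb Z$, and hence $t_n\notin\mathbb Z$. In that case $j=t_n-\alpha_n=\lceil b_{n-1}\rceil$ satisfies $v(j)=0$ and $v(j-1)=-1$.

Also $\Sigma(j)=A_{n-1}$ and $j\ge t_{n-1}+1$, so $E_1(j)=2A_{n-1}-1$. By (9), $E_1$ does not exceed this value up to time $t_{n-1}+1$, and it increases from there to $j$. So $j$ is a record time, contradicting (8).

If every even-indexed advance is at most $\frac12$, then $\beta\le\lfloor k/2\rfloor\le k-2$, and (4) holds. Otherwise $\alpha_n\ge1$ for some even $n$. Step 1 then gives $\alpha_{n-1}=0$ and $\alpha_{n+1}\le\frac12$. Bounding the other $k-2$ odd-indexed advances by $d-1$ yields
$$\beta\le\tfrac12+(k-2)(d-1),$$
and (4) follows by integrality. ∎

### D Proof of Theorem 2

Start with the periodic $\pm1$ sequence whose run lengths are $(13,12,9,7,9,12)$, the first run being positive. It has zero mean. The sums $W_N$ of its last $N$ samples at the six switching times are:

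| | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ |
|---|---|---|---|---|---|---|
| $W_{28}$ | 4 | −2 | 4 | −10 | 8 | −10 |
| $W_{37}$ | 7 | −11 | 7 | −1 | −1 | −1 |
| $3W_{28}+2W_{37}$ | 26 | −28 | 26 | −32 | 22 | −32 |

Multiply all run lengths by an integer $M\ge d$. Lengthen the first run by one sample, and insert $2(k-3)$ runs of length $2d$ after the sixth. The resulting sequence $x$ has $2k$ runs per period, all of length at least $2d$, and $\beta=1$. Let $P$ be its period, and put
$$q=3\cdot\mathbb 1_{(0:28M-1)}+2\cdot\mathbb 1_{(0:37M-1)}.$$

The number of inserted samples per period does not depend on $M$, and the inserted switchings lie within bounded distance of the sixth. Hence, for $|t-t_n|\le d$ and $M\to\infty$, the table gives
$$(q*x)(t)\le\begin{cases}26M+O(1),&n\text{ odd},\\-28M+O(1),&n\text{ even}.\end{cases} \tag{11}$$

Now take the nonincreasing impulse response
$$g_0=100M\,\mathbb 1_{(0:P-2d)}+27M\,\mathbb 1_{\{P-2d+1\}}+q.$$
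With $V(s)=\sum_{|i|<d}x(s+i)$, periodicity and $\beta=1$ give
$$y(s-d)=100M\big(1-V(s)\big)+27M\,x(s+d-1)+(q*x)(s-d).$$
The last two terms together have absolute value at most $185M$. The window defining $V(s)$ contains at most one sign change, which leaves four cases.

- If $x(s)=-1$, then $V(s)\le-1$, so $y(s-d)\ge15M$.
- If $s$ is an interior sample of a positive pulse, then $V(s)\ge3$, so $y(s-d)\le-15M$.
- If $s$ is the last sample of a positive pulse, then $V(s)=1$. Since $d\ge2$, we have $x(s+d-1)=-1$. By (11), $y(s-d)\le-M+O(1)$.
- If $s$ is the first sample of a positive pulse, then $V(s)=1$ and $x(s+d-1)=1$. By (11), again $y(s-d)\le-M+O(1)$.

For large $M$, it follows that $-x(s)y(s-d)>\chi_0$ for all $s$. So $x$ is the relay output of a solution of (1).

These strict inequalities persist after adding $\epsilon2^{-t}$ to $g_0(t)$, $t\ge0$, for small $\epsilon>0$. The resulting plant is stable and rational, and its impulse response is strictly decreasing. A sufficiently small perturbation of the state of $G$ never changes the relay output, and therefore decays exponentially. ∎

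### E Proof of Theorem 3

Let $H(r)=\sum_{i\ge r}g_0(i)$. For integers $s\le t_{n+1}$, a zero-free relay output satisfies
$$x(s)=-\sigma_n+2\sum_{j\le n}\sigma_j\mathbb 1_{(-\infty,t_j]}(s).$$
The partial sums are bounded, so we may convolve termwise. This gives, for $1\le i\le L_{n+1}$,
$$\sigma_ny(t_n+i)=-H(0)+2\sum_{j\le n}(-1)^{n-j}H(t_n-t_j+i). \tag{12}$$

Let $\lambda=\min_n\lambda_n$ and $\varepsilon_n=\lambda_n-\lambda\in\{0,1\}$. The numbers $w_n=\sigma_ny(t_n+\lambda+1)$ are nonzero, and $w_n>0$ exactly when $\varepsilon_n=1$. By periodicity,
$$Q:=\sum_{n=1}^{2k}\varepsilon_n(w_{n+m}-w_n)=\sum_{n=1}^{2k}(\varepsilon_n-\varepsilon_{n+m})w_{n+m}=-\sum_{n=1}^{2k}|\varepsilon_n-\varepsilon_{n+m}|\,|w_{n+m}|. \tag{13}$$

We show that convexity forces $Q\ge0$. The definition of the lags gives
$$t_{n+m}-t_{j+m}=t_n-t_j+\varepsilon_n-\varepsilon_j.$$
With $\phi(r)=g_0(r+\lambda+1)$, formula (12) therefore yields the absolutely convergent sum
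$$Q=2\sum_{n=1}^{2k}\sum_{j<n}(-1)^{n-j-1}\varepsilon_n(1-\varepsilon_j)\,\phi(t_n-t_j).$$
As $\phi$ is convex and tends to zero,
$$\phi(r)=\sum_{N\ge1}c_N(N-r)_+,\qquad c_N=\phi(N-1)-2\phi(N)+\phi(N+1)\ge0.$$

The number $(N-r)_+$ counts the windows of $N$ consecutive integers that contain two given integers at distance $r$. Using periodicity once more,
$$Q=2\sum_{N\ge1}c_N\sum_{s=1}^{P}\ \sum_{\substack{j<n\\ t_j,t_n\in(s:s+N-1)}}(-1)^{n-j-1}\varepsilon_n(1-\varepsilon_j).$$
Fix a window, renumber its switching times $1,\dots,l$, and put $X=\sum_{n=1}^l(-1)^{n-1}\varepsilon_n$. The innermost sum equals
$$\sum_{n\text{ even}}\varepsilon_n+\frac12\Big(X^2-\sum_{n}\varepsilon_n\Big)=\frac{X(X-1)}2.$$
This is nonnegative because $X$ is an integer. Hence $Q\ge0$.

By (13), $\lambda_{n+m}=\lambda_n$ for all $n$. Iterating $t_{n+m}=t_n+d+\lambda_n$ gives
$$mP=t_{n+2km}-t_n=2k(d+\lambda_n),$$
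so all lags equal $\lambda$. Since $m$ is odd, $x(t+d+\lambda)=-x(t)$, and the same holds for $u$. The minimal period of $u$ then divides $2(d+\lambda)$ but not $d+\lambda$. Thus $d+\lambda$ is an odd multiple of half the minimal period, which proves half-wave symmetry. ∎

### F Proof of Corollary 1

Suppose that $\lambda_n\ge2$ for some $n$. Then
$$\chi_0<\sigma_ny(t_n+2)\le\sum_{i\ge2}g_0(i)-g_0(0)-g_0(1).$$
Further, $v$ changes sign between $t-1$ and $t=t_n+\lambda_n+1$, while $x$ is constant on $(t-\lambda_n:t)$. By (2),
$$2\chi_0<|y(t)-y(t-1)|\le\sum_{N>\lambda_n}p_N|x(t)-x(t-N)|\le2g_0(\lambda_n)\le2g_0(2).$$
Together these inequalities contradict (5). So all lags lie in $\{0,1\}$, and Theorem 3 applies. ∎

### G Verification of the examples

A zero-free pattern solves (1) with $\chi_0=0$ if, for some odd $m$, the response $y$ has sign $\sigma_n$ on $(t_{n+m-1}-d+1:t_{n+m}-d)$ for every $n$.

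*Example 1.* Let $\tilde y=y-x$, the response to $g_0-\delta$. For $M=1$, the window sums at the times $t_n-6$, $n=1,\dots,6$, are
$$W_{25}=(-1,3,-1,-3,3,-3),\qquad W_{34}=(2,-6,2,6,-6,6).$$
So $\tilde y$ vanishes at these times. One sample earlier its values are $(-2,2,-2,6,-4,4)$. By scaling (2), the same values occur at $t_n-6M$ and $t_n-6M-1$ for every $M$.

Monotonicity on runs now shows that, within pulse $n$, $\sigma_ny\ge1$ from $t_n-6M$ onwards and $\sigma_ny\le-1$ before. This is the required pattern with $m=1$.

*Example 2.* Here $L_n+L_{n-1}\le7\le L_n+L_{n-1}+L_{n-2}$, which gives
$$\sigma_ny(t_n+1)=5-2L_{n-1}.$$
At all samples other than the first of a pulse, $y$ has the sign of $x$, because $4+3>6$. So the lag is 1 if $L_{n-1}\le2$, in which case $L_{n+1}\ge2$, and it is 0 otherwise. From the run lengths, $t_{n+7}-t_n$ equals 18 in the first case and 17 in the second. This is the required pattern with $m=7$.

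*Example 3.* Let $\varphi(s)=(3-s)_++(1-s)_+$ and $H_L(r)=\sum_{i\ge r}\varphi(i/L)$. Put
$$C=H_L(0)-2H_L(L)+2H_L(2L)=2L+O(1),$$
$$g_0(i)=\varphi(i/L)+(C-9)\delta(i),\qquad i\ge0.$$
For large $L$, this response is convex and nonincreasing. For bounded $s$ with $jL+s\ge0$, we have $H_L(jL+s)=H_L(jL)-s\varphi(j)+O(1/L)$. Since $\varphi$ takes the values $4,2,1,0$ at $0,1,2,3$, formula (12) gives
$$\sigma_ny(t_n+i)=9+2(\ell_n-\ell_{n-1}-3i)+O(1/L),\qquad i=1,2,3. \tag{14}$$

Let $e_n=\ell_{n+1}+\dots+\ell_{n+5}$. For $n=1,\dots,7$,
$$(e_n)=(1,0,-1,0,1,1,-1),\qquad(\ell_n-\ell_{n-1})=(4,-1,-4,-1,4,2,-2).$$
Hence $|\ell_n-\ell_{n-1}-3e_n|\le1$ for all $n$. For large $L$, the expression (14) is therefore positive for $i\le e_n+1$ and negative for $i\ge e_n+2$. By monotonicity, $\sigma_ny$ stays negative on the rest of run $n+1$.

The lags are thus $\lambda_n=e_n+1$, and $t_n+\lambda_n+d=t_n+5L+e_n=t_{n+5}$. This is the required pattern with $m=5$. Finally, $\beta=2\sum_{n=1}^7(-1)^{n-1}\ell_n=2$. ∎
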